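\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\uQ}{\overline{Q}}
\newcommand{\lE}{\underline{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Value of Early Exercise in Optimal Multiple Stopping of $g$-submartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with a swing option with $L\geq2$ rights, refracting period $\delta$ and maturity $T\in((L-1)\delta,L\delta)$, whose reward is a nonnegative continuous $g$-submartingale. Under a linear expectation it is optimal to exercise at the last possible dates. We ask how much this rule can lose under a $g$-expectation. It is optimal for all such rewards if and only if $g$ is superadditive almost everywhere up to time $T-\delta$. For concave $g$ it secures half of the value, and this is sharp when random generators are allowed. Next, let $g$ be the support function of a compact convex set of drifts with diameter $D>0$, and let $L\to\infty$ with $g$ and $\delta$ fixed. Then the worst ratio of the optimal value to the value of the rule is asymptotic to $\exp(D\sqrt{2\delta\log\log L}-D^2\delta/2)$. If the rule is replaced by the best deterministic exercise dates, the worst ratio is still unbounded and is asymptotic to $\frac12D^2\delta\log\log L$.
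\end{abstract}

\textbf{Key words}: optimal multiple stopping, $g$-expectation, $g$-submartingale, early exercise, sharp inequalities

\textbf{MSC-classification}: 60G40, 60H10

\section{Introduction}

An American option whose discounted payoff is a submartingale need not be exercised before maturity. This principle goes back to Merton \cite{M}, and it extends to swing options, which carry $L$ rights that must be used at least $\delta$ apart (see \cite{CT}). For a nonnegative submartingale, the holder should exercise at the \emph{last dates} $T-(L-1)\delta,\dots,T-\delta,T$. The usual lower bound for a swing option by a strip of European options (see \cite{JRT}) is then exact.

Under Knightian uncertainty, the expectation is often replaced by the $g$-expectation of Peng \cite{P97}. Single stopping in this setting is treated in \cite{CR}. For several rights, Li \cite{L1,L2} constructs optimal stopping times, Laeven et al.\ \cite{LSSS} obtain dual representations and numerical bounds for upper expectations, and Grigorova et al.\ \cite{GQY} work in a framework between discrete and continuous time. With one right, Merton's principle holds for every generator $g$, by the definition of a $g$-submartingale. Li \cite{L2} points out the natural conjecture that the last dates are optimal with several rights, and obtains it for superlinear $g$ (Proposition 4.4 there). To our knowledge, this is the only result on the question. It leaves out the general concave generators, which describe variational preferences, and the sublinear ones, which describe the seller's price.

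In this paper, we ask how far the conjecture can fail. Let $\rho_L$ be the supremum, over nonnegative continuous $g$-submartingales, of the optimal value divided by the value of the last dates. Let $\gamma_L$ be the same supremum with the last dates replaced by the best deterministic dates, which may depend on the reward process. These are ratio constants in the spirit of prophet inequalities \cite{HK}, and $\gamma_L$ is an adaptivity gap in the sense of \cite{DGV}. We take $L\geq2$ and $(L-1)\delta<T<L\delta$, which is the range of Li's proposition without its left endpoint.

We first show that $\rho_L=1$ exactly when $g$ is superadditive almost everywhere up to time $T-\delta$. For concave $g$ we prove $\rho_L\leq2$, which cannot be improved in the class of random concave generators. Our main results concern $g(z)=\max_{\theta\in\Theta}\theta\cdot z$, where $\Theta$ is compact and convex with diameter $D>0$. Write $H_L=\sum_{k=1}^L1/k$ and let $\Phi$ be the standard normal distribution function. We prove that
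\[
\rho_L\leq H_L\,\Phi\big(\Phi^{-1}(1/H_L)+D\sqrt\delta\big),
\]
and that this bound is asymptotically exact. More precisely, as $L\to\infty$ with $g$ and $\delta$ fixed,
\[
\rho_L\sim\exp\Big(D\sqrt{2\delta\log\log L}-\frac{D^2\delta}{2}\Big),\qquad \gamma_L\sim\frac{D^2\delta}{2}\log\log L .
\]
Hence, for any amount of drift ambiguity, strips of European options fail to approximate the seller's price within a factor independent of $L$. On the other hand, the loss grows very slowly.

The reason for the loss is that the prior under which the reward is a submartingale need not be the prior that prices the whole contract. What limits the loss is that the reward is at most $1/k$ times the value of the strip when $k$ of the last dates remain. For the upper bounds, we apply It\^o's formula to suitable functions of the ratio of these two processes, in the manner of Burkholder's method (see \cite{O}). For the lower bounds, we construct rewards that are paid out of a budget, which controls their value under all priors at once.

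The rest of the paper has three sections. Section 2 formulates the problem and treats superadditive and concave generators. Section 3 studies $\rho_L$ for sublinear generators, and Section 4 studies $\gamma_L$.

\section{Exercise at the last dates: the superadditive and concave cases}

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,P_0)$, with augmented natural filtration $(\cF_t)_{t\geq0}$. Fix $\delta>0$, an integer $L\geq2$ and $T\in((L-1)\delta,L\delta)$.

\begin{assumption}\label{ag}
The generator $g:\Omega\times[0,T]\times\mathbb{R}^d\to\mathbb{R}$ is progressively measurable and $\kappa$-Lipschitz in $z$, and $g(t,0)=0$.
\end{assumption}

For $\xi\in L^2(\cF_T)$, the conditional $g$-expectation $\cE_t[\xi]$ is the first component of the solution of
\[
Y_t=\xi+\int_t^Tg(s,\zeta_s)ds-\int_t^T\zeta_s\,dB_s ,
\]
and $\cE=\cE_0$. We use the following standard facts (see \cite{EPQ,P97}). At stopping times $\sigma$, the operators $\cE_\sigma$ are monotone and time consistent, and $\cE_\sigma[\xi+\xi']=\cE_\sigma[\xi]+\xi'$ if $\xi'$ is $\cF_\sigma$-measurable. If $\xi\leq\xi'$ and $\cE[\xi]=\cE[\xi']$, then $\xi=\xi'$. By the comparison theorem, concavity and superadditivity of $g$ pass to $\cE_\sigma$.

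\begin{assumption}\label{ax}
The reward $X$ is adapted, continuous, nonnegative and not identically zero on $[0,T]$. It satisfies $E[\sup_tX_t^2]<\infty$ and $X_s\leq\cE_s[X_t]$ for $s\leq t\leq T$. We set $X_t=0$ for $t>T$.
\end{assumption}

Peng's decomposition theorem \cite{P99}, applied to $-X$ and the generator $-g(t,-z)$, gives
\begin{equation}\label{dm}
dX_t=-g(t,\zeta_t)dt+dK_t+\zeta_t\,dB_t ,
\end{equation}
where $K$ is continuous and nondecreasing and $E[K_T^2+\int_0^T|\zeta_t|^2dt]<\infty$. In particular, the submartingale inequality also holds between stopping times.

A \emph{strategy} is a vector of stopping times $(\tau_1,\dots,\tau_L)$ with $\tau_i\geq\tau_{i-1}+\delta$. Rights used after $T$ pay nothing. A deterministic strategy is called a \emph{calendar}. We number the last dates backwards, $t_k=T-(k-1)\delta$ for $k=1,\dots,L$, and put $S_k=\sum_{j=1}^kX_{t_j}$. The three values to be compared are
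\[
Z=\sup_{\text{strategies}}\cE\Big[\sum_{i=1}^LX_{\tau_i}\Big],\qquad V=\sup_{\text{calendars}}\cE\Big[\sum_{i=1}^LX_{s_i}\Big],\qquad W=\cE[S_L].
\]
They satisfy $0<W\leq V\leq Z$. Taking suprema over all $X$ satisfying Assumption \ref{ax}, we define
\[
\rho_L=\sup_X Z/W,\qquad \gamma_L=\sup_X Z/V .
\]

Let $I_k=(t_{k+1},t_k]$ for $k<L$ and $I_L=[0,t_L]$. A strategy has at most one exercise time in $I_k$. Let $F_k$ be the event that there is one. Define $\sigma_k$ to be that time on $F_k$, and $t_k$ otherwise. Then $\sigma_k$ is a stopping time, $F_k\in\cF_{\sigma_k}$, and
\begin{equation}\label{G}
\sum_{i=1}^LX_{\tau_i}=\sum_{k=1}^LX_{\sigma_k}1_{F_k}\leq G_L,\qquad\text{where } G_k=\sum_{j=1}^kX_{\sigma_j}.
\end{equation}
By the submartingale property, $G_1\leq\cE_{\sigma_1}[S_1]$ and
\begin{equation}\label{step}
\cE_{\sigma_k}[G_k]\leq\cE_{\sigma_k}[X_{t_k}]+\cE_{\sigma_k}\big[\cE_{\sigma_{k-1}}[G_{k-1}]\big],\qquad k\geq2 .
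\end{equation}

\begin{theorem}\label{t1}
Let Assumption \ref{ag} hold. Then $\rho_L=1$ if and only if $g(\omega,t,\cdot)$ is superadditive for almost every $(\omega,t)\in\Omega\times[0,T-\delta]$.
\end{theorem}

\begin{proof}
If $g$ has this property, then $\cE_\sigma$ is superadditive on $L^2(\cF_{t_2})$. Suppose that $k\geq2$ and $\cE_{\sigma_{k-1}}[G_{k-1}]\leq\cE_{\sigma_{k-1}}[S_{k-1}]$. By \eqref{step},
\[
\cE_{\sigma_k}[G_k]\leq\cE_{\sigma_k}[X_{t_k}]+\cE_{\sigma_k}\big[\cE_{t_k}[S_{k-1}]\big]\leq\cE_{\sigma_k}\big[X_{t_k}+\cE_{t_k}[S_{k-1}]\big]=\cE_{\sigma_k}[S_k].
\]
Induction and \eqref{G} give $Z\leq W$.

Conversely, let $\rho_L=1$ and write $t_{L+1}=0$. Fix $2\leq k\leq L$, $s\in(t_{k+1},t_k)$, $n\geq1$ and $z,z'\in\mathbb{Q}^d$. Set $\Delta_t=g(t,z)+g(t,z')-g(t,z+z')$. Let $\nu$ be the first time $t\geq s$ at which $|\int_s^t1_{\{\Delta_u>0\}}dB_u|=n$, and let $J_t=1_{\{\Delta_t>0,\ s<t\leq\nu\wedge t_k\}}$. For every $y\in\mathbb{R}^d$, the process
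\[
N^y_t=\int_0^tJ_u\,\big(y\cdot dB_u-g(u,y)du\big)
\]
is a bounded $g$-martingale, and $N^z_T+N^{z'}_T=N_T^{z+z'}-\int_0^TJ_u\Delta_udu$.

Let $X$ vanish up to $t_{k+1}$, rise linearly to a constant $c$ at time $s$, and equal $c+N^z$ on $[s,t_k]$. Then let it move linearly to $c'+N_T^{z'}/(k-1)$ at time $t_{k-1}$ and stay there. If first $c$ and then $c'$ are chosen large enough, $X$ is nonnegative and $X-N^z$ is nondecreasing, so Assumption \ref{ax} holds. Exercising at $s,t_{k-1},\dots,t_1$ has value $c+(k-1)c'$, while
\[
W=c+(k-1)c'+\cE\Big[N_T^{z+z'}-\int_0^TJ_u\Delta_udu\Big].
\]
Since $Z=W$, strict monotonicity forces $J=0$ almost everywhere. Letting $n\to\infty$ and $s\downarrow t_{k+1}$, we get $\Delta\leq0$ almost everywhere on $\Omega\times I_k$. Continuity of $g$ in $z$ finishes the proof.
\end{proof}

\begin{remark}
The sufficiency part is essentially the argument of \cite[Proposition 4.4]{L2}. The necessity part is close in spirit to the converse theorems of Jiang \cite{J}, which recover properties of $g$ from those of $\cE$.
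\end{remark}

\begin{theorem}\label{t2}
If $g$ satisfies Assumption \ref{ag} and is concave in $z$, then $\rho_L\leq2$. For each $\kappa>0$, the supremum of $\rho_L$ over these generators equals $2$.
\end{theorem}

\begin{proof}
Suppose that $\cE_{\sigma_{k-1}}[G_{k-1}]\leq2\cE_{\sigma_{k-1}}[S_{k-1}]$. Then \eqref{step} and concavity give
\[
\cE_{\sigma_k}[G_k]\leq\cE_{\sigma_k}[X_{t_k}]+\cE_{\sigma_k}\big[2\cE_{\sigma_{k-1}}[S_{k-1}]\big]\leq2\cE_{\sigma_k}\big[\tfrac12X_{t_k}+\cE_{\sigma_{k-1}}[S_{k-1}]\big]\leq2\cE_{\sigma_k}[S_k].
\]
Hence $Z\leq2W$ by induction.

For the second claim, let $F=\{B^1_{t_L}>a\}$ and let $P'$ be the measure under which $B^1$ has drift $-\kappa$. Put $X_t=P_0(F|\cF_t)$ and $X'_t=P'(F|\cF_t)$. Then $dX=\zeta\,dB^1$ and $dX'=\zeta'(dB^1+\kappa\,dt)$ with $\zeta,\zeta'\geq0$. For the concave generator $g(t,z)=-\kappa(z^1-\zeta_t)^+$, both $X$ and $X+(L-1)X'$ are $g$-martingales. Therefore
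\[
W=\cE[L1_F]=P_0(F)+(L-1)P'(F).
\]
The calendar $(0,t_{L-1},\dots,t_1)$ has value $P_0(F)+\cE[(L-1)1_F]\geq2P_0(F)$. Finally, $P'(F)/P_0(F)\to0$ as $a\to\infty$.
\end{proof}

\section{Exercise at the last dates: the sublinear case}

The following assumption is in force in this section and the next.

\begin{assumption}\label{as}
$g(z)=\max_{\theta\in\Theta}\theta\cdot z$, where $\Theta\subset\mathbb{R}^d$ is compact and convex with diameter $D>0$.
\end{assumption}

For example, $g(z)=\kappa|z|$ has $D=2\kappa$. A \emph{prior} is a Girsanov transform $P$ of $P_0$ under which $B$ has a progressively measurable drift with values in $\Theta$. It is known that $\cE_t[\xi]$ is the essential supremum of $E^P[\xi|\cF_t]$ over all priors (see \cite{EPQ}). Write $H=H_L$ and
\[
\Psi_u(p)=\Phi\big(\Phi^{-1}(p)+D\sqrt u\big),\qquad p\in[0,1].
\]
This is Wang's distortion \cite{W}. It is an increasing concave bijection of $[0,1]$, it increases with $u$, and $\Psi_u^{-1}(1-p)=1-\Psi_u(p)$. Mills' ratio gives $-\Phi^{-1}(p)=\sqrt{2\log(1/p)}+o(1)$ as $p\downarrow0$ and, uniformly in $u\in[0,\delta]$,
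\begin{equation}\label{mills}
\Psi_u(p)\sim p\,e^{D\sqrt{2u\log(1/p)}-D^2u/2},\qquad \Psi_u^{-1}(p)\sim p\,e^{-D\sqrt{2u\log(1/p)}-D^2u/2}.
\end{equation}

Our starting point is the estimate
\begin{equation}\label{cap}
kX_t\leq\cE_t[S_k],\qquad t\leq t_k .
\end{equation}
For $k=1$ this is the submartingale property. If it holds for $k-1$, then $\cE_{t_k}[S_k]=X_{t_k}+\cE_{t_k}[S_{k-1}]\geq kX_{t_k}$. By positive homogeneity, $\cE_t[S_k]\geq k\cE_t[X_{t_k}]\geq kX_t$.

Adding $\eps>0$ to $X$ on $[0,T]$ changes $Z$, $V$ and $W$ by at most $L\eps$. When proving upper bounds we may therefore assume that $X>0$ on $[0,T]$. For $\eps>0$ set
\[
M_t=\eps+\cE_t[S_L],\qquad R^k_t=kX_t/M_t .
\]
By \eqref{cap}, $0<R^k_t<1$ for $t\leq t_k$. Fix a prior $P$ with drift $\theta$, and let $B^P=B-\int\theta\,dt$. The function $\tilde g_t(z)=g(z)-\theta_t\cdot z$ is nonnegative, positively homogeneous and $D$-Lipschitz. The equation for $M$ reads $dM=-dA+\mu\,dB^P$, where $A_t=\int_0^t\tilde g_s(\mu_s)ds$. Thus $M$ is a $P$-supermartingale and
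\begin{equation}\label{bal}
E^P[S_L+A_T]=W,\qquad M_0=W+\eps .
\end{equation}

\begin{lemma}\label{ito}
Let $h:[0,t_k]\times(0,1)\to[0,\infty)$ be bounded and continuous. Suppose that for $t<t_k$ it is of class $C^{1,2}$ and satisfies, with a constant $\lambda\geq0$,
\[
h_r\geq0,\qquad h_{rr}>0,\qquad h_t-\frac{D^2h_r^2}{2h_{rr}}\geq-\lambda r .
\]
Then, for all stopping times $\sigma\leq\sigma'\leq t_k$,
\[
E^P\big[M_\sigma h(\sigma,R^k_\sigma)\big]\leq E^P\Big[M_{\sigma'}h(\sigma',R^k_{\sigma'})+\|h\|_\infty(A_{\sigma'}-A_\sigma)+\lambda k\int_\sigma^{\sigma'}X_tdt\Big].
\]
\end{lemma}

\begin{proof}
By \eqref{dm}, $dX=-\tilde g(\zeta)dt+dK+\zeta\,dB^P$. Write $R=R^k$ and $n=|k\zeta-R\mu|$. By It\^o's formula, the finite variation part of $M_th(t,R_t)$ on $[0,t_k)$ is
\[
\Big(Mh_t-h_r\big(\tilde g(k\zeta)-\tilde g(R\mu)\big)+\frac{h_{rr}n^2}{2M}\Big)dt-h\,dA+kh_r\,dK .
\]
The coefficient of $dt$ is at least
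\[
Mh_t-Dh_rn+\frac{h_{rr}n^2}{2M}\geq M\Big(h_t-\frac{D^2h_r^2}{2h_{rr}}\Big)\geq-\lambda kX .
\]
We localize and take expectations. The variables $\sup M$, $\sup X$ and $A_T$ belong to $L^2(P_0)\subset L^1(P)$, so dominated convergence removes the localization.
\end{proof}

\begin{proposition}\label{p1}
Under Assumption \ref{as}, we have $\rho_L\leq H\,\Psi_\delta(1/H)$.
\end{proposition}

\begin{proof}
Take $h(t,r)=\Psi^{-1}_{t_k-t}(r)=\Phi(y-a)$, where $y=\Phi^{-1}(r)$ and $a=D\sqrt{t_k-t}$. Then
\[
h_t=\frac{D^2\Phi'(y-a)}{2a},\qquad h_r=\frac{\Phi'(y-a)}{\Phi'(y)},\qquad h_{rr}=\frac{a\,h_r}{\Phi'(y)} .
\]
So Lemma \ref{ito} applies with $\lambda=0$. Since $h\leq1$ and $h(t_k,r)=r$, every strategy satisfies
\[
E^P\big[M_{\sigma_k}h(\sigma_k,R^k_{\sigma_k})\big]\leq E^P\big[kX_{t_k}+A_{t_k}-A_{\sigma_k}\big].
\]
Let $p\mapsto\alpha_0+\alpha_1p$ be the tangent to $\Psi_\delta$ at $1/H$. Then $\alpha_0,\alpha_1\geq0$, and $r\leq\Psi_\delta(h(t,r))\leq\alpha_0+\alpha_1h(t,r)$ for $t\in I_k$. As $X=MR^k/k$, we obtain
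\[
E^P[X_{\sigma_k}]\leq\frac{\alpha_0}{k}M_0+\alpha_1E^P\big[X_{t_k}+A_{t_k}-A_{\sigma_k}\big].
\]
Summing over $k$ and using \eqref{bal} yields $E^P[G_L]\leq(\alpha_0H+\alpha_1)M_0=H\Psi_\delta(1/H)M_0$. It remains to take the supremum over priors and strategies and to let $\eps\downarrow0$.
\end{proof}

We now prepare the lower bounds. Choose $\theta_0,\theta_1\in\Theta$ at distance $D$, and let $\lQ$ and $\uQ$ be the priors with these constant drifts. Denote the expectation under $\lQ$ by $\lE$. The process
\[
\beta_t=(\theta_1-\theta_0)\cdot(B_t-\theta_0t)/D
\]
is a Brownian motion with drift $0$ under $\lQ$ and drift $D$ under $\uQ$. Since $D$ is the diameter of $\Theta$, the drift of $\beta$ lies in $[0,D]$ under every prior.

For $\cF_s$-measurable $0<x<y\leq1$, the \emph{gamble from $x$ to $y$} on $[s,s+u]$ is the process
\[
y\,\uQ\big(\beta_{s+u}-\beta_s>Du-\sqrt u\,\Phi^{-1}(x/y)\,\big|\,\cF_t\big),\qquad s\leq t\leq s+u .
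\]
It is a continuous $\uQ$-martingale that starts at $x$ and ends at $0$ or $y$. Its integrand with respect to $d\beta-D\,dt$ is nonnegative, so it is a supermartingale under every prior. Under $\lQ$, given $\cF_s$, it ends at $y$ with probability $\Psi_u^{-1}(x/y)$.

Set $e_j=1/((j+2)\log^2(j+2))$ and $y_j=\prod_{i\geq j}(1-e_i)$ for $j\geq1$, so that $0<y_1<y_2<\dots<1$. Consider successive gambles from $y_1$ to $y_2$, from $y_2$ to $y_3$ and so on, each of length at least $\delta/2$. The $\lQ$-probability of reaching $y_j$ is at most $\pi_j=\prod_{1\leq i<j}(1-\Psi_{\delta/2}(e_i))$. By \eqref{mills}, $\Psi_{\delta/2}(e_i)\geq4/i$ for large $i$. Hence $\pi_j=O(j^{-4})$ and
\begin{equation}\label{C0}
C_0:=\sum_{j\geq1}(j+1)\pi_j<\infty .
\end{equation}

Both of our examples use the following scheme. Let $t_L\leq T_{L-1}<\dots<T_0$ be $\cF_{t_L}$-measurable times spaced by $\delta$, and let $\eta=\delta/L$. \emph{Period} $k$ is the interval $(T_k,T_{k-1}]$, for $k=L-1,\dots,1$. For each period we choose a continuous $\uQ$-martingale $\Gamma^k$ on $[T_k+\eta,T_{k-1}]$ with values in $[0,1]$, and an $\cF_{T_{k-1}}$-measurable \emph{charge} $\chi_k\in[-1,1]$. There are two kinds of periods.
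\begin{description}
\item[(1)] Period $k$ is \emph{idle} if $k=L-1$ or if $\Gamma^{k+1}$ ended at $0$. Then $\Gamma^k$ starts from a positive constant and is specified in each example.
\item[(2)] Otherwise period $k$ is \emph{busy}. In our examples $\Gamma^{k+1}$ has then ended at some level $y_j$, and $\Gamma^k$ is the gamble from $y_j$ to $y_{j+1}$.
\end{description}
Define the budget $b_k$ and the scale $c_k$ by
\begin{equation}\label{bud}
b_{L-1}=1,\qquad c_k=b_k/k,\qquad b_{k-1}=b_k-c_k\chi_k .
\end{equation}
Let $X=0$ on $[0,T_{L-1}]$, let $X=c_k\Gamma^k$ on $[T_k+\eta,T_{k-1}]$, and interpolate linearly on $[T_k,T_k+\eta]$. Since $\chi_k\leq1$, the budget stays nonnegative and $c_{k-1}\geq c_k$ for $k\geq2$. The linear pieces are thus adapted and nondecreasing. So $X$ is a bounded continuous $\uQ$-submartingale, and it satisfies Assumption \ref{ax}.

\begin{theorem}\label{t3}
Let Assumption \ref{as} hold and fix $\delta$. As $L\to\infty$, uniformly in $T\in((L-1)\delta,L\delta)$,
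\[
\rho_L\sim H_L\Psi_\delta(1/H_L)\sim\exp\Big(D\sqrt{2\delta\log\log L}-\frac{D^2\delta}2\Big).
\]
\end{theorem}

\begin{proof}
The second equivalence follows from \eqref{mills}. By Proposition \ref{p1}, only a lower bound for $\rho_L$ is needed. Fix $\eps\in(0,1)$. By \eqref{mills}, there is $r\in(0,y_1)$, independent of $L$, such that $q=\Psi_{\delta/2}^{-1}(r/y_1)$ satisfies $qC_0\leq\eps r$. We add the level $y_0=r$ and put $p=1/(\eps rH_{L-1})$, which is less than $1$ for large $L$.

Use the scheme with $T_k=t_{k+1}$ and $\chi_k=\Gamma^k_{t_k}$. In an idle period, let $\Gamma^k$ be the gamble from $r\Psi_{\delta-\eta}(p)$ to $r$. It ends at $r$ with $\lQ$-probability $p$. We have $X_{t_L}=0$ and $X_{t_k}=b_k-b_{k-1}$ for $k<L$. Hence $S_L\leq1$ on every path, and $W\leq1$. Exercising at the dates $T_k+\eta$ gives
\begin{equation}\label{lowZ}
Z\geq r\Psi_{\delta-\eta}(p)\,\Lambda,\qquad\text{where }\Lambda=\sum_{k=1}^{L-1}\lE\big[c_k1_{\{k\text{ idle}\}}\big].
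\end{equation}

Suppose that period $k$ is idle and $1\leq j<k$. The conditional $\lQ$-probability that none of the periods $k,\dots,k-j$ ends at $0$ is at most $pq\pi_j$. The budget does not increase with time, so $c_{k-j}\leq b_k/(k-j)\leq(j+1)c_k$. We attribute each nonzero term of $S_L$ to the most recent idle period. With \eqref{C0}, this gives
\[
\lE[S_L]\leq p(r+qC_0)\Lambda\leq(1+\eps)rp\Lambda .
\]
In the same way, a given period is busy with $\lQ$-probability at most $p(1+qC_0)\leq2p$. Since $1-S_L\leq b_k\leq1$, it follows that
\[
\Lambda\geq H_{L-1}\big(1-2p-(1+\eps)rp\Lambda\big).
\]
By the choice of $p$, this means $rp\Lambda\geq(1-2p)/(1+2\eps)$. Now \eqref{lowZ} yields
\[
\rho_L\geq\frac{1-2p}{1+2\eps}\cdot\frac{\Psi_{\delta-\eta}(p)}{p}.
\]
Here $\log(1/p)=\log\log L+O(1)$ and $\eta=\delta/L$. By \eqref{mills}, the last factor is asymptotic to $H\Psi_\delta(1/H)$. Since $\eps$ is arbitrary, the theorem follows.
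\end{proof}

\begin{remark}
Proposition \ref{p1} gives $\rho_L<H_L$ for every $D$, and $\rho_L\to H_L$ as $D\to\infty$ with $L$, $\delta$ and $T$ fixed. To see this, let $O_k=\{\beta_{t_k}-\beta_{t_k-t_L}>Dt_L/2\}$. Put $X_t=\uQ(O_k|\cF_t)/k$ on $[t_k-t_L,t_k]$, interpolate linearly in between, and stop $X$ at the earliest $t_k$ for which $O_k$ occurs. Then $X$ is a $\uQ$-submartingale and $S_L\leq1$. As $D\to\infty$, we have $\uQ(O_k)\to1$ and $\lQ(O_k)\to0$, so $\lE[\sum_kX_{t_k-t_L}]\to H_L$.
\end{remark}

\section{Exercise at arbitrary deterministic dates}

In the example of Theorem \ref{t3}, the last dates are beaten by another calendar. One might therefore hope that some calendar is always within a constant factor of the optimum. We show that a good choice of calendar greatly reduces the worst ratio but does not make it bounded.

\begin{proposition}\label{p2}
Under Assumption \ref{as}, we have $\gamma_L\leq\frac12D^2\delta\log H+2D\sqrt{\delta\log H}+4$.
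\end{proposition}

\begin{proof}
Fix a prior $P$ and a strategy, and keep the notation of Lemma \ref{ito}. For $m>0$ let
\[
h(r)=\int_0^r\frac{dx}{m+\frac12D^2\log(1/x)},\qquad C=\frac1{h'(1/H)}=m+\frac12D^2\log H .
\]
Then $D^2(h')^2/(2h'')=r$, so the lemma applies with $\lambda=1$. Moreover $h(r)\leq r/m$, and convexity gives $r\leq1/H+Ch(r)$.

Let $k\geq2$ and $u\in[0,\delta]$. Apply the lemma to $R^{k-1}$ with $\sigma=\sigma_k$ and $\sigma'=\sigma_k+u1_{F_k}\leq t_{k-1}$. The terms outside $F_k$ cancel. Dividing by $k-1$ and averaging over $u$, we get
\[
E^P\Big[1_{F_k}\frac{M_{\sigma_k}h(R^{k-1}_{\sigma_k})}{k-1}\Big]\leq E^P\Big[1_{F_k}\Big(\Big(1+\frac1{m\delta}\Big)\int_{\sigma_k}^{\sigma_k+\delta}X_tdt+\frac{A_{\sigma_k+\delta}-A_{\sigma_k}}m\Big)\Big].
\]
The intervals $[\sigma_k,\sigma_k+\delta)$ for which $F_k$ occurs are disjoint. By \eqref{bal}, $E^P[A_T]\leq V$. Also,
\[
E^P\Big[\int_0^TX_tdt\Big]=\int_0^\delta E^P\Big[\sum_{i=0}^{L-1}X_{u+i\delta}\Big]du\leq\delta V .
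\]
So the right-hand sides above sum to at most $(\delta+2/m)V$. Using $X_{\sigma_1}\leq M_{\sigma_1}$ and $X_{\sigma_k}=M_{\sigma_k}R^{k-1}_{\sigma_k}/(k-1)$ in \eqref{G}, we obtain
\[
E^P\Big[\sum_{i=1}^LX_{\tau_i}\Big]\leq M_0+\sum_{k=2}^L\frac{M_0}{(k-1)H}+C\Big(\delta+\frac2m\Big)V .
\]
Letting $\eps\downarrow0$ gives $\gamma_L\leq2+C(\delta+2/m)$. Now take $m=D\sqrt{(\log H)/\delta}$.
\end{proof}

To match this bound, we give the periods a random phase and place a short pulse at the start of each idle period. A calendar will usually miss the pulse. A prior could prolong the pulse, but the charge is chosen so that the resulting gain comes out of the budget.

\begin{theorem}\label{t4}
Let Assumption \ref{as} hold and fix $\delta$. As $L\to\infty$, uniformly in $T\in((L-1)\delta,L\delta)$,
\[
\gamma_L\sim\frac{D^2\delta}{2}\log\log L .
\]
\end{theorem}

\begin{proof}
By Proposition \ref{p2}, only a lower bound is needed. Fix $\eps\in(0,1/2)$, let $L$ be large, and set
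\[
\ell=\log H,\qquad x=\ell^2e^{-\ell},\qquad r=\ell^2e^{-\eps\ell},\qquad w=\frac{2}{(1-2\eps)D^2\ell},
\]
\[
v(u)=\frac{2}{D(u+w)},\qquad f(u)=\exp\Big(-D\int_0^uv\Big)=\Big(\frac{w}{u+w}\Big)^2 .
\]
Then $x<r<y_1$, $xH=\ell^2$, $\frac12\int_0^\infty v^2=(1-2\eps)\ell$ and $\int_0^\infty f=w$.

\emph{Step 1: the reward.} Choose $s\in(0,t_L]$ with $2\ell^2(e^{D^2s}-1)^{1/2}\leq1$. The variable $U=\delta\,\Phi(\beta_s/\sqrt s)$ is uniform on $(0,\delta)$ under $\lQ$. Use the scheme with $T_k=t_{k+1}+U$. We carry out the construction, and extend all priors, up to time $T+\delta$. The reward is the restriction of $X$ to $[0,T]$.

In a busy period put $\chi_k=1$. In an idle period let $\hat\beta_u=\beta_{T_k+\eta+u}-\beta_{T_k+\eta}$ and define
\[
dN_u=v(u)N_u(d\hat\beta_u-D\,du),\qquad N_0=x,\qquad\vartheta=\inf\{u:N_u=r\}\wedge\frac\delta4 .
\]
Set $\Gamma^k_{T_k+\eta+u}=N_{u\wedge\vartheta}$ for $u\leq\delta/4$. On the rest of the period, which has length at least $\delta/2$, let $\Gamma^k$ be the gamble from $N_\vartheta$ to $y_1$. The charge is
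\[
\chi_k=\int_0^\vartheta vN\,d\hat\beta=N_\vartheta-x+D\int_0^\vartheta vN\,du .
\]
It satisfies $|\chi_k|\leq r\big(1+2\log(1+\delta/(4w))\big)\leq1$ for large $L$, as the scheme requires.

\emph{Step 2: one idle period.} Fix a prior $P$. Write $E_k$ and $P_k$ for conditioning on $\cF_{T_k}$ under $P$, and suppose that period $k$ is idle. Let $a_u\in[0,D]$ be the drift of $\hat\beta$. Then
\begin{equation}\label{chi}
E_k[\chi_k]=E_k\Big[\int_0^\vartheta vNa\,du\Big]\geq0 .
\end{equation}
Since $a\leq D$, the process $N/x$ is dominated by an exponential $P$-martingale with volatility $v$. Doob's inequality for the power $1+\eps$ of this martingale gives
\[
rP_k(N_\vartheta=r)\leq x\,(x/r)^{\eps}e^{\eps(1+\eps)(1-2\eps)\ell}=xe^{-2\eps^3\ell}.
\]
Next, $d(N/f)=v\,(N/f)\,d\hat\beta$. For $u\leq\delta/4$ we therefore have
\[
N_{u\wedge\vartheta}\leq\frac{f(u)N_{u\wedge\vartheta}}{f(u\wedge\vartheta)}+r1_{\{N_\vartheta=r\}}=xf(u)+\int_0^{u\wedge\vartheta}\frac{f(u)}{f(t)}v(t)N_t\,d\hat\beta_t+r1_{\{N_\vartheta=r\}}.
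\]
As $f$ is decreasing and $a\geq0$, the conditional mean of the integral is at most $E_k[\chi_k]$. Hence
\[
E_k[N_{u\wedge\vartheta}-\chi_k]\leq x\big(f(u)+e^{-2\eps^3\ell}\big).
\]
The final gamble is a $P$-supermartingale, and $X\leq c_kx$ on $[T_k,T_k+\eta]$. Together with \eqref{chi}, this shows that for all $u\in(0,\delta]$,
\begin{equation}\label{pulse}
E_k[X_{T_k+u}-c_k\chi_k]\leq c_kx\,\phi(u),\qquad\text{where }\phi(u)=f\big((u-\eta)^+\wedge\tfrac\delta4\big)+e^{-2\eps^3\ell}.
\end{equation}
The same argument applies when $u$ is $\cF_{T_k}$-measurable. Set $\phi=0$ outside $(0,\delta]$. Then $\phi\leq2$ and
\[
\int\phi\leq\eta+w+\delta f(\delta/4)+\delta e^{-2\eps^3\ell}=(1+o(1))w .
\]

\emph{Step 3: the value of a calendar.} Let $(s_i)$ be a calendar, and let $\xi_k$ be the reward it collects in period $k$. Each period contains at most one $s_i$. We claim that
\[
E_k[\xi_k+b_{k-1}-b_k]\leq\frac{xb_k}{k}\sum_i\phi(s_i-T_k).
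\]
In an idle period this follows from \eqref{chi} and \eqref{pulse}. In a busy period it holds because $\xi_k\leq c_k=b_k-b_{k-1}$. In both cases $E_k[b_{k-1}]\leq b_k$, so $E^P[b_k|\cF_{t_L}]\leq1$. Summing over $k$ and using $b_0\geq0$, we get
\[
E^P\Big[\sum_iX_{s_i}\Big]\leq1+xE^P[\psi(U)],\qquad\text{where }\psi(u)=\sum_{k=1}^{L-1}\frac1k\sum_i\phi(s_i-t_{k+1}-u)\leq2H .
\]
For fixed $k$, as $u$ runs through $(0,\delta)$, the arguments $s_i-t_{k+1}-u$ run through disjoint intervals. Thus $\lE[\psi(U)]\leq H\delta^{-1}\int\phi$. The density of $P$ with respect to $\lQ$ on $\cF_s$ has variance at most $e^{D^2s}-1$. By the choice of $s$, $xE^P[\psi(U)]\leq x\lE[\psi(U)]+1$. These bounds do not depend on the prior or the calendar, and $\ell^2w\to\infty$. Therefore
\begin{equation}\label{V}
V\leq2+\frac{\ell^2}{\delta}\int\phi\leq(1+o(1))\frac{\ell^2w}{\delta}.
\end{equation}

\emph{Step 4: the value of following the phase.} Under $\lQ$, the process $N$ is a supermartingale. By the convexity of $\Psi^{-1}_{\delta/2}$, an idle period ends at $y_1$ with conditional probability at most
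\[
p:=\frac xr\,\Psi_{\delta/2}^{-1}(r/y_1).
\]
By \eqref{mills}, $pH\leq\ell^2e^{-c\sqrt\ell}$ for some $c>0$ and all large $L$, so $pH\to0$.

During a run of busy periods that follows an idle period $k\geq2$, the scale is constant and equals $c_{k-1}\leq\frac{k+1}{k-1}c_k\leq3c_k$. Once such a run has started, its expected length is at most $C_0$. Since $\lE[c_k]\leq1/k$, the total busy charge $\Sigma=\sum_kc_k1_{\{k\text{ busy}\}}$ satisfies $\lE[\Sigma]\leq3C_0pH\to0$. The idle charges have conditional mean zero under $\lQ$, so $\lE[b_k]\geq1-\lE[\Sigma]$.

The stopping times $T_k+\eta$, $k=L-1,\dots,2$, lie in $[0,T]$ and are spaced by $\delta$. Exercising at these times gives
\[
Z\geq x\sum_{k=2}^{L-1}\lE\big[c_k1_{\{k\text{ idle}\}}\big]\geq x\big((H_{L-1}-1)(1-\lE[\Sigma])-\lE[\Sigma]\big)=(1-o(1))\ell^2 .
\]
Combining this with \eqref{V}, we find
\[
\gamma_L\geq(1-o(1))\frac\delta w=(1-o(1))(1-2\eps)\frac{D^2\delta}{2}\,\ell .
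\]
Since $\ell\sim\log\log L$ and $\eps$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
The constant $D^2\delta/2$ is the relative entropy between $\lQ$ and $\uQ$ over one refracting period.
\end{remark}

\begin{remark}
Theorems \ref{t3} and \ref{t4} hold uniformly over all $T>(L-1)\delta$. The examples never use $T<L\delta$. By \eqref{cap}, $X\leq M/L$ on $[0,t_L]$, so the rights exercised in that interval contribute at most $M_0$ in total under any prior. The later rights are estimated as before. Hence the bounds of Propositions \ref{p1} and \ref{p2} increase by at most $1$.
\end{remark}

\end{document}
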